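# Stochastic approximations in the presence of an unknown trend

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The dynamic Robbins–Monro method of Dupač [1], [2] follows a moving root $\Theta_n$ when the experimenter knows approximately how $\Theta_{n+1}$ arises from $\Theta_n$. We construct a procedure which needs no such knowledge. Its design points satisfy $x_n-\Theta_n\to0$ with probability one for every trend of polynomial growth that can be approximated, on time windows slightly longer than $\log n$, by solutions of linear recurrences with characteristic roots in the closed unit disc. The recurrences are unknown and may change from window to window. The errors are martingale differences with bounded conditional variance. In one dimension the regression functions need only have the correct sign and be uniformly bounded away from zero outside each neighbourhood of the root; in several dimensions an angle condition is used.

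The same procedure can also use a proposed law of motion, and in this form our theorem contains the almost sure assertion of [1, Theorem 1]. Windows of length $O(\log n)$ are shown to be insufficient for any procedure. A Kiefer–Wolfowitz version is given under an angle condition on the difference quotients. We claim neither mean-square convergence nor computational efficiency.

Uosaki [3] and Chen and Uosaki [4] extended [1] to known nonlinear laws of motion, the latter avoiding growth restrictions by truncation. Ruppert [5] treated $\Theta_n=F(s_n)$ with $s_n$ known and $F$ in a given class. He obtained Cesàro convergence and, under further conditions, convergence with probability one. Finite-time error bounds under drift are given in [6], [7]. Unknown linear dynamics have been studied for quadratic costs [8], for costs of known parametric form [9], and for directly observed signals [10], [11]. We know of no earlier almost sure result in which both the law of motion and the nonlinear regression functions are unknown in the present sense. Our weighting scheme adapts ideas from defensive forecasting [12], [13], specialist experts [14] and noisy bisection [15].

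**2. The Robbins–Monro case.** Let $N=\{1,2,\dots\}$, and let $|\cdot|$ and $(\cdot,\cdot)$ be the Euclidean norm and scalar product. The Borel maps $M_n:R^p\to R^p$ and the points $\Theta_n\in R^p$ are unknown. At time $n$ the experimenter picks $x_n$, measurable with respect to the $\sigma$-field $\mathcal F_{n-1}$ of the past, and observes the $\mathcal F_n$-measurable vector

(1) $$y_n=M_n(x_n)+\xi_n,\qquad \mathsf E(\xi_n\mid\mathcal F_{n-1})=0,\qquad \mathsf E(|\xi_n|^2\mid\mathcal F_{n-1})\le\sigma^2,$$

where $\sigma$ is unknown. Our only assumption on $M_n$ is

(2) $$\inf_{n\in N}\ \inf_{|x-\Theta_n|>\varepsilon}\frac{(M_n(x),\,x-\Theta_n)}{(1+|M_n(x)|)\,|x-\Theta_n|}>0\quad\text{for every }\varepsilon>0.$$

The experimenter fixes integers $L_n$, $n\ge2$, with

(3) $$1\le L_n\le n/2,\qquad L_n/\log n\to\infty,$$

for instance $L_n\sim\log^2 n$. Put $W_n=\{n-L_n,\dots,n\}$ and $Su_t=u_{t+1}$. Let $E_k(W_n)$ consist of all $u:W_n\to C^p$ for which there is a monic complex polynomial $P$ of degree $k$, with all zeros in $|z|\le1$, such that $P(S)u_t=0$ whenever $t,t+k\in W_n$. Multiplying polynomials shows that $E_k\subset E_{k+1}$ and $E_k\pm E_{k'}\subset E_{k+k'}$. Put

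$$d_k(n)=\inf_{u\in E_k(W_n)}\ \max_{t\in W_n}|\Theta_t-u_t|.$$

The principal condition on the trend is

**(A)** $|\Theta_n|$ grows at most polynomially, and $\inf_k\limsup_{n}d_k(n)=0$.

The experimenter may also, but need not, propose numbers $a_n>0$ and maps $g_n:R^p\to R^p$ such that

(4) $$\sum a_n=\infty,\qquad \sum a_ne^{-b/a_n}<\infty\ \text{ for all }b>0,\qquad |g_n(x)-g_n(x')|\le(1+Ca_n)|x-x'|$$

for some constant $C$. Likewise, countably many sequences $\varphi^{(1)},\varphi^{(2)},\dots$ in $R^p$ may be proposed. The corresponding conditions are

**(B)** $\Theta_{n+1}=g_n(\Theta_n)+o(a_n)$;

**(C)** $\inf_i\limsup_n|\Theta_n-\varphi^{(i)}_n|=0$.

We now describe the scheme. A *forecast* $f$ consists of a nonrandom set $T(f)\subset N$ and points $f_n\in R^p$, $n\in T(f)$, each a Borel function of the data preceding time $n$. A *list* is a countable family of forecasts with priors $\pi(f)>0$, $\sum\pi(f)\le1$, in which each $n$ belongs to only finitely many $T(f)$. Take a list and a nonincreasing sequence $\gamma_n\to0$ with $0<\gamma_n\le\frac12$.

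Number the pairs $(f,m)$, $m\in N$, by $\nu=1,2,\dots$, and give $\nu=(f,m)$ the initial weight $w_1(\nu)=2^{-m}\pi(f)$. The pair is *active* at time $n$ if $n\in T(f)$ and $n\ge m$. The function

$$\Psi_m(u)=\int_0^{|u|}\min\{1,(mr-1)^+\}\,dr,\qquad u\in R^p,$$

is convex and continuously differentiable, and tends to infinity with $|u|$. Define $x_n$ as the minimizer of least norm of the finite sum

$$\sum_{\nu=(f,m)\text{ active}}w_n(\nu)\,\Psi_m(x-f_n).$$

Put $\psi_n(\nu)=\nabla\Psi_m(x_n-f_n)$ for active pairs and $\psi_n(\nu)=0$ otherwise. Then $|\psi_n(\nu)|\le1$ and

(5) $$\sum_\nu w_n(\nu)\psi_n(\nu)=0.$$

An active pair is *missed* at time $n$ if $|x_n-f_n|\ge2/m$, that is, if $|\psi_n(\nu)|=1$. Let $K_n(\nu)$ count its misses up to and including time $n$, and set

(6) $$c_n=\max\Big\{\gamma_n,\ \max_{\nu\text{ missed at }n}\tfrac12\big(\nu+K_n(\nu)\big)^{-1/7}\Big\}.$$

After observing $y_n$, put

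(7) $$w_{n+1}(\nu)=w_n(\nu)\big(1+\zeta_n(\nu)\big),\qquad \zeta_n(\nu)=c_n^4\big(\psi_n(\nu),\chi(c_n^2y_n)\big),$$

where $\chi(z)=z/\max\{1,|z|\}$ is the projection onto the unit ball.

**Theorem 1.** *There are a list and a sequence $\gamma_n$, depending only on $p$, on $(L_n)$ and on the experimenter's proposals, if any, with the following property. If* (1), (2) *and at least one of* (A), (B), (C) *hold, then the scheme* (5)–(7) *gives $x_n-\Theta_n\to0$ with probability one.*

The experimenter need not know which of the three conditions holds.

**Remark 1.** For $p=1$, condition (2) is exactly condition (8′) of [1]. The trend conditions (1)–(3) of [1] imply our (4) and (B) with $g_n(x)=q_nx$, because $e^{-b/a}\le a/b$. Thus, even when the law of motion is known, the almost sure assertion of [1, Theorem 1] is improved in three ways:

- the growth condition [1, (7)] is dropped;
- condition [1, (8)] is weakened to (8′);
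- $\sum a_n^2<\infty$ is weakened so as to admit, for example, $a_n=\log^{-2}(n+1)$.

The counterexample to (8′) in [1, Remark 2] concerns the particular recursion used there.

**Remark 2.** The logarithmic scale in (3) and the restriction to the unit disc are both sharp. Let $P$ be a real monic polynomial.

(i) Suppose that the zeros of $P$ lie in $|z|\le1$, and that those on $|z|=1$ have multiplicity at most $r$, where $r\ge1$. Let $0<\tau_n=o(\log^{-r}n)$. Then $L_n$ can be chosen from $(\tau_n)$ and $r$ alone so that every trend with $P(S)\Theta_n=O(\tau_n)$ satisfies (A).

In (ii) and (iii), let $p=1$ and $M_n(x)=x-\Theta_n$, let the errors be independent and standard normal, and let $P$ be known.

(ii) If $P$ has a zero of multiplicity $r$ on $|z|=1$ and $b>0$, no procedure gives $x_n-\Theta_n\to0$ almost surely for all trends with $|P(S)\Theta_n|\le b\log^{-r}(n+1)$. Consequently Theorem 1 is false, whatever the procedure, for windows $L_n=O(\log n)$.

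(iii) If $P$ has a zero in $|z|>1$, no procedure does so for all solutions of $P(S)\Theta_n=0$.

**Remark 3.** Take $L_n\sim\log^2n$. The trends satisfying (A) form a linear space closed under uniform limits. It contains every trend whose coordinates are real parts of linear combinations of the sequences

$$n^{\beta}(\log n)^j\,e^{i\omega n^\alpha},\qquad \beta\in C,\quad j=0,1,\dots,\quad \omega\in R,\quad 0\le\alpha<2.$$

One procedure therefore follows all polynomial trends and all almost periodic trends. It also follows the trends $gn^\beta+h$ and $n^Bg+h$ of [1, Remarks 3 and 4] with $\beta$ and $B$ arbitrary and unknown, and all sums of these trends. Condition (C) covers $\Theta_n=F(s_n)$ with $s_n$ known whenever $F$ belongs to a given class that is separable in the uniform norm.

*Proof of Remark 2.* (i) Let $\lambda_1,\dots,\lambda_k$ be the zeros of $P$, and let $u$ solve $P(S)u=0$ and agree with $\Theta$ at the first $k$ points of $W_n$. Then $\Theta-u$ is a convolution of $P(S)\Theta$ with the coefficients of $\prod(1-\lambda_iz)^{-1}$, which are $O((t+1)^{r-1})$. Hence $d_k(n)=O(L_n^r\bar\tau_n)$, where $\bar\tau_n=\sup_{t\ge n/2}\tau_t$. The same representation, started at time 1, shows that $\Theta$ grows polynomially. It suffices to take $L_n=\lfloor(\log n)^{1/2}\bar\tau_n^{-1/(2r)}\rfloor$, truncated to $[1,n/2]$.

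(ii) We use the classical device of a randomly placed bump. Let $\lambda$ be the zero in question. Take a smooth function $0\le\phi\le1$ supported in $(0,1)$ with $\phi(\frac12)=1$. The range $[2^j,2^{j+1})$ contains $N_j=\lfloor2^j/(2j)\rfloor$ disjoint intervals $[s,s+2j)$. Choose one of them uniformly, independently for each $j\ge1$, and put

$$\Theta_t=\alpha\,\mathrm{Re}(\lambda^{t-s-j})\,\phi\big((t-s)/(2j)\big)$$

on it. Put $\Theta_t=0$ elsewhere. Since $(S-\lambda)^r(\lambda^tv_t)=\lambda^{t+r}(S-1)^rv_t$, all these trends satisfy the stated bound when $\alpha>0$ is small.

Observing $y_n$ is equivalent to observing $\Theta_n-\xi_n$. Relative to $\Theta\equiv0$, the likelihood ratio of the $j$-th range has second moment at most $1+e^{2j\alpha^2}/N_j$. For small $\alpha$ the product of these numbers converges, so the law of the observations is absolutely continuous with respect to their law under $\Theta\equiv0$. A procedure that succeeds for $\Theta\equiv0$ therefore gives $x_n\to0$ almost surely for the random trend too, although $\Theta_n=\alpha$ infinitely often.

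Finally, if $L_n=O(\log n)$, every trend with $|\Theta_{n+1}-\Theta_n|\le1/\log(n+1)$ satisfies (A). Indeed, after $W_n$ is rescaled to $[0,1]$, these trends are uniformly Lipschitz, and so are uniformly approximable by polynomials. The case $P(z)=z-1$ now gives the last assertion.

(iii) Let $|\lambda|>1$ be a zero, $u_n=\mathrm{Re}\,\lambda^n$, and $\Theta_n=\theta u_n$ with $\theta$ standard normal. Given the past, $\Theta_n$ is normal with variance $u_n^2/(1+\sum_{t<n}u_t^2)$. This does not tend to zero, since otherwise $u_n$ would grow subexponentially. Thus $x_n-\Theta_n$ does not tend to zero even in probability. ∎

*Proof of Remark 3.* Linearity and closure follow from the definition of $d_k(n)$. On $[n-L_n,n]$ write the displayed function as $\lambda^tA(t)$, where $\lambda=\exp(i\omega\alpha n^{\alpha-1})$, and put $\eta=1-\alpha/2>0$. The remaining phase $\omega t^\alpha-\omega\alpha n^{\alpha-1}t$ has $l$-th derivative $O(n^{-l\eta})$ there, for each $l\ge1$. Hence $A^{(k)}=O(n^{\mathrm{Re}\beta+1-k\eta})$. For large $k$, Taylor's formula approximates $A$ on the window within $o(1)$ by a polynomial $Q$ of degree less than $k$. The real part of $\lambda^tQ(t)$ satisfies a recurrence of order $2k$ with roots $\lambda,\bar\lambda$. ∎

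*Proof of Theorem 1.* Since $c_n\le\frac12$, we have $|\zeta_n(\nu)|\le\frac12$, so all weights are positive. By (5) and (7) their sum is constant. In particular,

(8) $$w_n(\nu)\le1\quad\text{for all }n,\nu.$$

By (6), for each $c_0>0$ the number of times with $c_n>c_0$ has a nonrandom bound. Indeed, such a time either has $\gamma_n>c_0$, or is one of the first $(2c_0)^{-7}$ misses of one of the first $(2c_0)^{-7}$ pairs.

Write $y_n=\mu_n+\xi_n$ with $\mu_n$ measurable with respect to $\mathcal F_{n-1}$. We use (2) only through the following consequence: for every $\varepsilon>0$ there is $\kappa=\kappa(\varepsilon)\in(0,1]$ such that

(9) $$(\mu_n,x_n-\Theta_n)\ge\kappa\,(c_n+|\mu_n|)\,|x_n-\Theta_n|\quad\text{if }|x_n-\Theta_n|>\varepsilon\text{ and }c_n\le\kappa.$$

The first lemma holds for any list. Part (b) will show that most past design points are accurate, which allows the root to be predicted from them. Part (a) then turns accurate prediction into convergence.

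**Lemma 1.** *For every $\varepsilon>0$ there are a number $\delta=\delta(\varepsilon)>0$ and a finite random variable $Z$ such that, with probability one, the following hold simultaneously for all forecasts $f$ of the list.*

(a) *If $n\in T(f)$ and $|f_n-\Theta_n|\le\delta$ for all large $n$, then $|x_n-\Theta_n|\le\varepsilon$ for all large $n$.*

(b) *If $T(f)$ has largest element $n$, and $|f_t-\Theta_t|\le\delta$ for all $t\in T(f)$, then*

$$\#\{t\in T(f):|x_t-\Theta_t|>\varepsilon\}\le Z\gamma_n^{-7}\big(1+\log(1/\pi(f))\big).$$

*Proof.* Fix an integer $m\ge3/\varepsilon$ and put

$$\kappa=\kappa\Big(\frac1{2m}\Big),\qquad \delta=\frac{\kappa}{4m},\qquad c_0=\frac{\kappa}{16(1+\sigma^2)}.$$

Call the time $n$ *proper* for $\nu=(f,m)$ if $\nu$ is active, $|f_n-\Theta_n|\le\delta$ and $c_n\le c_0$. This event belongs to $\mathcal F_{n-1}$.

Consider a proper time with $\psi_n(\nu)\ne0$. We drop the indices and write $\mathsf E$ for expectation given $\mathcal F_{n-1}$. We have $|x-f|>1/m$, and so $|x-\Theta|>1/(2m)$. The unit vector $v=(x-f)/|x-f|=\psi/|\psi|$ differs from $(x-\Theta)/|x-\Theta|$ by at most $2|f-\Theta|/|x-f|\le\kappa/2$. Hence (9) gives

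$$(\mu,v)\ge\tfrac12\kappa(c+|\mu|).$$

If $c^2|\mu|\le\frac12$, then $|\chi(c^2y)-c^2y|\le(c^2|\xi|-\frac12)^+\le\frac12c^4|\xi|^2$. Therefore

$$\mathsf E(\chi(c^2y),v)\ge\tfrac12\kappa c^3-\tfrac12c^4\sigma^2\ge\tfrac14\kappa c^3.$$

If $c^2|\mu|>\frac12$, then $(\chi(c^2\mu),v)\ge\kappa/4$. Since $\chi$ is 1-Lipschitz,

$$\mathsf E(\chi(c^2y),v)\ge\tfrac14\kappa-c^2\sigma\ge\tfrac18\kappa\ge\tfrac14\kappa c^3.$$

In both cases $\mathsf E\zeta\ge\frac14\kappa|\psi|c^7$, while $\zeta^2\le|\psi|c^8$. The inequality $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ now yields

$$\mathsf E(1+\zeta)^{-1}\le1-\tfrac18\kappa|\psi|c^7.$$

This also holds trivially when $\psi=0$. It follows that

$$U_n(\nu)=\prod_{t\le n,\ t\text{ proper}}\frac{\exp\big(\frac18\kappa|\psi_t(\nu)|c_t^7\big)}{1+\zeta_t(\nu)}$$

is a nonnegative supermartingale starting at 1. The sum $\sum_fw_1(f,m)U_n(f,m)$ is then a nonnegative supermartingale starting at a value at most 1. It is therefore bounded for all $n$ by an almost surely finite $V\ge1$, and $U_n(\nu)\le V/w_1(\nu)$.

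Let $b(\nu)$ be the number of times at which $\nu$ is active but which are not proper for it. By (8), the product of all factors $1+\zeta_t(\nu)$, $t\le n$, is at most $1/w_1(\nu)$. Each factor is at least $\frac12$, so the product over the proper times is at most $2^{b(\nu)}/w_1(\nu)$. Multiplying this by the bound for $U_n(\nu)$, taking logarithms and adding the misses at improper times, we obtain

(10) $$\sum_{t:\ \nu\text{ missed at }t}c_t^7\le b(\nu)+\frac8\kappa\Big(\log V+2\log\frac1{w_1(\nu)}+b(\nu)\log2\Big).$$

If $\nu$ is active and not missed at $t$, and $|f_t-\Theta_t|\le\delta$, then $|x_t-\Theta_t|<2/m+\delta\le\varepsilon$.

In case (a), $b(\nu)$ is finite. By (6), $c_t^7\ge2^{-7}(\nu+i)^{-1}$ at the $i$-th miss of $\nu$. As the harmonic series diverges, (10) permits only finitely many misses.

In case (b), $b(\nu)$ is at most the number of times with $c_t>c_0$, which is bounded independently of $f$. Also $c_t\ge\gamma_n$ on $T(f)$. So (10) bounds the number of misses as required, and there are fewer than $m$ times in $T(f)$ at which $\nu$ is inactive. ∎

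Part (ii) of the next lemma is an elementary relative of Turán's inequality for exponential sums. It matters that its constant 2 does not depend on $k$.

**Lemma 2.** (i) *For $k\ge1$ and $n\ge2$ there is a set $\mathcal C_{k,n}\subset E_k(W_n)$ with $\log\#\mathcal C_{k,n}\le C(k,p)\log n$, such that every $u\in E_k(W_n)$ bounded by $n^k$ is uniformly within $1/n$ of an element of $\mathcal C_{k,n}$.*

(ii) *For each $k$ there is an integer $H$ with the following property. If $L_n\ge H$, $u\in E_k(W_n)$, and $|u_t|\le\eta$ for all but at most $L_n/(3H^2)$ times $t\in W_n\setminus\{n\}$, then $|u_n|\le2\eta$.*

*Proof.* (i) The elements of $E_k(W_n)$ are exactly the strings of the first $L_n+1$ Taylor coefficients of the functions

$$A(z)\prod_{i=1}^k(1-\lambda_iz)^{-1},$$

where $|\lambda_i|\le1$ and $A$ is a $C^p$-valued polynomial of degree less than $k$. If $u$ is bounded by $n^k$, the coefficients of $A$ are bounded by $2^kn^k$. For $t\le L_n$, the coefficient of $z^t$ in the product is a sum of at most $n^k$ monomials of degree $t$ in the $\lambda_i$. On this set of parameters, $u$ is therefore a Lipschitz function of $(A,\lambda_1,\dots,\lambda_k)$, with constant bounded by a fixed power of $n$. A net of parameters whose mesh is a sufficiently high power of $1/n$ gives $\mathcal C_{k,n}$.

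(ii) We first find $H$ such that every scalar sequence $v_{-H},\dots,v_0$ satisfying an order-$k$ recurrence with characteristic roots in $|z|\le1$ obeys

(11) $$|v_0|\le2\max_{1\le i\le H}|v_{-i}|.$$

Suppose there is no such $H$. Normalize the counterexamples by $v_0=1$, and pass to a subsequence along which all terms and all roots converge. The limit is a solution $(v_t)_{t\le0}$ of such a recurrence, with $v_0=1$ and $|v_t|\le\frac12$ for $t<0$.

As this solution extends to $-\infty$, zero roots can be cancelled. Thus $v_t=\sum_\lambda Q_\lambda(t)\lambda^t$ with polynomials $Q_\lambda$ and $0<|\lambda|\le1$. Boundedness as $t\to-\infty$ leaves only terms with $|\lambda|=1$ and $Q_\lambda$ constant. By Dirichlet's approximation theorem, there are $t<0$ for which all these $\lambda^t$ are arbitrarily close to 1. Then $v_t$ is close to $v_0=1$, a contradiction.

Now consider the steps $h=1,\dots,\lfloor L_n/H\rfloor$. There are at least $L_n/(2H)$ of them. Each exceptional time lies in $\{n-h,\dots,n-Hh\}$ for at most $H$ values of $h$, so some such progression contains no exceptional time. Since $\prod(z-\lambda_i)$ divides $\prod(z^h-\lambda_i^h)$, the sequence $u_{n+ih}$, $-H\le i\le0$, satisfies a recurrence with the roots $\lambda_1^h,\dots,\lambda_k^h$. Apply (11) to its component in the direction of $u_n$. ∎

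The list will be the union of the families defined below. The priors indicated for them have a finite sum, and we normalize them by a common constant. We shall require $\gamma_n$ to dominate, for large $n$, at most two given null sequences, which is always possible. It suffices to argue for countably many $\varepsilon$, so we work on an event of probability one on which Lemma 1 holds for all values used. Constants in $O(\cdot)$ may depend on the sample point.

*Case* (A). Require $\gamma_n\ge(\log n/L_n)^{1/8}$ for large $n$, so that $\gamma_n^{-7}\log n=o(L_n)$. Include two families of forecasts.

1. For $n\ge2$, $k\le n$ and $u\in\mathcal C_{k,n}$, include $\mathrm{Re}\,u$, with $T=W_n$ and prior $2^{-k}n^{-2}/\#\mathcal C_{k,n}$.
2. For $k,l\in N$, include $f^{k,l}$, with $T=\{n\ge k+l\}$ and prior $2^{-k-l}$. Here $f^{k,l}_n=\mathrm{Re}\,\hat u_n$, where $\hat u$ is the first element of $\mathcal C_{k,n}$, in a fixed ordering, that minimizes
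$$\#\{t\in W_n\setminus\{n\}:|x_t-\hat u_t|>1/l\}.$$

Given $\varepsilon>0$, choose an integer $l\ge5/\delta(\varepsilon)$. Put $\varepsilon'=1/(2l)$ and $\delta'=\min\{\delta(\varepsilon'),\varepsilon'\}$. By (A) we can fix $k$ such that $\limsup d_k(n)<\delta'$ and $\max_{W_n}|\Theta_t|+1\le n^k$ for large $n$. By Lemma 2(i), for every large $n$ some $u^*\in\mathcal C_{k,n}$ is within $\delta'$ of $\Theta$ on $W_n$.

Apply Lemma 1(b) to $\mathrm{Re}\,u^*$, with $\varepsilon'$ in place of $\varepsilon$. It shows that $|x_t-\Theta_t|\le\varepsilon'$, and hence $|x_t-u_t^*|\le1/l$, at all but $O(\gamma_n^{-7}\log n)=o(L_n)$ times of $W_n$. By minimality, $|x_t-\hat u_t|\le1/l$ also holds with $o(L_n)$ exceptions.

Thus $\hat u-u^*\in E_{2k}(W_n)$ is bounded by $2/l$ with $o(L_n)$ exceptions. Lemma 2(ii) gives $|\hat u_n-u_n^*|\le4/l$ for large $n$, and so

$$|f_n^{k,l}-\Theta_n|\le5/l\le\delta(\varepsilon).$$

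By Lemma 1(a), $|x_n-\Theta_n|\le\varepsilon$ for all large $n$.

*Case* (B). Condition (4) implies $a_n\to0$. Divide $N$ into consecutive blocks $I_j=[t_j,t_{j+1})$, each the shortest for which $\sum_{I_j}a_t\ge1$. These block sums are bounded, and the lengths $\ell_j=\#I_j$ tend to infinity. The terms with $a_t<1/(2\ell_j)$ contribute less than $\frac12$ to the block sum, so

$$\sum_{t\in I_j}a_te^{-b/a_t}\ge\tfrac12e^{-2b\ell_j}.$$

Hence $\sum_je^{-b\ell_j}<\infty$ for every $b>0$. A diagonal choice gives a nonincreasing sequence $\varrho_j\to0$ with

(12) $$\sum_je^{-\varrho_j\ell_j}<\infty,\qquad \varrho_{2j}\min_{i\ge j}\ell_i\ge1.$$

Require $\gamma_n\ge\varrho_j^{1/8}$ for $n\in I_j$ and large $j$.

Let $G_{t,s}=g_{t-1}\circ\dots\circ g_s$, with $G_{s,s}$ the identity. By (4) and (B), there are $\Lambda\ge1$ and $\eta_j\to0$ such that, for $s\le t$ in $I_j\cup I_{j+1}$,

(13) $$G_{t,s}\text{ is }\Lambda\text{-Lipschitz},\qquad |\Theta_t-G_{t,s}(\Theta_s)|\le\eta_j.$$

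Put $z_1=0$, and let $z_{j+1}$ be the coordinatewise lower median of the points $G_{t_{j+1},s}(x_s)$, $s\in I_j$. Let $\Gamma_l$ be the set of points of $[-l,l]^p$ whose coordinates are integer multiples of $1/l$. Include three further kinds of forecasts.

3. Include $f^*$, with $T=N$ and prior 1, given by $f^*_t=G_{t,t_j}(z_j)$ for $t\in I_j$.
4. For $l\le j$ and $v\in\Gamma_l$, include $G_{t,t_j}(z_j+v)$, with $T=I_j$ and prior $2^{-l}e^{-\varrho_j\ell_j}/\#\Gamma_l$.
5. For $l\le J$ and $v_1,\dots,v_{2J}\in\Gamma_l$, put $z_1'=v_1$ and $z'_{j+1}=G_{t_{j+1},t_j}(z_j')+v_{j+1}$. Include the forecast equal to $G_{t,t_j}(z'_j)$ on $I_j$, with $T=I_J\cup\dots\cup I_{2J}$ and prior $2^{-l-J}(\#\Gamma_l)^{-2J}$.

Fix $0<\varepsilon\le1$ and $\delta=\delta(\varepsilon)$. Fix $l$ so large that

$$\Lambda\sqrt p/l\le\delta/2,\qquad l\ge|\Theta_1|+\sqrt p\,\big(\Lambda+\sup_j\eta_j\big).$$

Call $I_j$ *good* if $|x_t-\Theta_t|\le\varepsilon$ for more than half of its times. For a good block, (13) and the definition of the median give

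(14) $$|z_{j+1}-\Theta_{t_{j+1}}|\le\sqrt p\,(\Lambda\varepsilon+\eta_j).$$

There are infinitely many good blocks. Indeed, by (13) and the choice of $l$, we can choose $v_1,v_2,\dots\in\Gamma_l$ successively so that $|z'_j-\Theta_{t_j}|\le\sqrt p/l$ for every $j$. For large $J$ the corresponding forecast of kind 5 is within $\delta$ of $\Theta$ on its set of times. By Lemma 1(b) and (12), the number of times in $I_J\cup\dots\cup I_{2J}$ with $|x_t-\Theta_t|>\varepsilon$ is

$$O(\varrho_{2J}^{-7/8}J)=o\Big(J\min_{i\ge J}\ell_i\Big).$$

So one of these blocks is good.

Next, a good block $I_j$ with $j$ large is followed by a good block. By (14), some $v\in\Gamma_l$ puts $z_{j+1}+v$ within $\sqrt p/l$ of $\Theta_{t_{j+1}}$. The corresponding forecast of kind 4 is within $\delta$ of $\Theta$ on $I_{j+1}$. Since $\varrho_j\ell_j\to\infty$ by (12), Lemma 1(b) bounds the number of times in $I_{j+1}$ with error exceeding $\varepsilon$ by

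$$O(\varrho_{j+1}^{1/8}\ell_{j+1})=o(\ell_{j+1}).$$

All late blocks are therefore good, and (13), (14) give $\limsup|f^*_t-\Theta_t|\le\Lambda^2\sqrt p\,\varepsilon$. As $\varepsilon$ is arbitrary, $f_t^*-\Theta_t\to0$. Lemma 1(a) now yields $x_t-\Theta_t\to0$.

*Case* (C). Include $\varphi^{(i)}$, with $T=\{n\ge i\}$ and prior $2^{-i}$, and apply Lemma 1(a).

In each family, every time belongs to only finitely many sets $T$, so the union is a list. Lemma 1 holds regardless of which other forecasts the list contains. Hence one scheme serves in all three cases. ∎

**3. The multidimensional Kiefer–Wolfowitz case.** Now let $M_n:R^p\to R$ be Borel functions, with $\Theta_n$ the maximum point of $M_n$. Let $e_1,\dots,e_p$ be the coordinate vectors, and let $D_cM_n(x)$ have the coordinates

$$c^{-1}\big(M_n(x+ce_i)-M_n(x-ce_i)\big),\qquad i=1,\dots,p.$$

In the scheme (5)–(7), both $x_n$ and $c_n$ are determined before the $n$-th observation. We may therefore measure $M_n$ at the $2p$ points $x_n\pm c_ne_i$. Given $\mathcal F_{n-1}$, the errors are assumed to have mean zero and variance bounded by a constant; they need not be independent. Let the $i$-th coordinate of $y_n$ be the measurement at $x_n-c_ne_i$ minus the measurement at $x_n+c_ne_i$.

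**Theorem 2.** *Suppose that for every $\varepsilon>0$ there is $\kappa>0$ such that*

(15) $$-\big(D_cM_n(x),x-\Theta_n\big)\ge\kappa\big(1+|D_cM_n(x)|\big)|x-\Theta_n|$$

*for all $n\in N$, $|x-\Theta_n|>\varepsilon$ and $0<c\le\kappa$. If at least one of* (A), (B), (C) *holds, then the scheme of Theorem 1 gives $c_n\to0$ and $x_n-\Theta_n\to0$ with probability one.*

**Remark 4.** The trend conditions [1, (23)–(25)] imply (4) and (B) with $g_n(x)=Q_nx$. For $p=1$, condition (15) follows from [1, (30)] alone, without any growth condition. For $p>1$ it follows from [1, (30)] together with a bound $|D_cM_n(x)|\le A|x-\Theta_n|+B$, uniform in $n$ and small $c$. This bound is stronger than [1, (29)]. For $p>1$, therefore, Theorem 2 admits many more trends than [1, Theorem 2], but it is not claimed to cover all the regression functions allowed there.

*Proof of Theorem 2.* We have $y_n=\mu_n+\xi_n$ with $\mu_n=-c_nD_{c_n}M_n(x_n)$, and $\xi_n$ satisfies the moment conditions in (1) for some $\sigma$. Multiplying (15) by $c_n$ gives (9). The proof of Theorem 1 used nothing else about the observations, so it applies unchanged. The relation $c_n\to0$ was established after (8). ∎
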